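# The Price of Protecting Incumbents in Mutually Fair Cooperative Games with Replicable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative learning, agents pool their data and are rewarded with models, which can be copied freely. The Balanced Reciprocity Axiom of Filter, Möller and Özçep requires that any two agents gain the same amount from each other's presence. This amount may be negative, so newcomers can harm the members of a coalition. We determine how much harm is unavoidable among $n$ players. We consider feasible, individually rational and exactly reciprocal mechanisms that give some member of each coalition at least a fraction $\alpha$ of its value. In monotonic sub-additive games with $\alpha=1$, a reward can shrink by the factor $n-1$. For $\alpha$ bounded away from $1$, the best achievable factor in these games is $\Theta(1+(\alpha^2n)^{1/3})$. It is $\Theta(1+\sqrt{\alpha n})$ if rewards may not depend on the data of absent players, and $\Theta(1+n/\ln(1/\alpha))$ in general monotonic games. In these three settings, harm can be excluded entirely at a best efficiency of $\Theta(n^{-1/2})$, $\Theta(1/n)$ and $2^{-\Theta(n)}$, respectively. Our mechanisms also fulfill uselessness and symmetry. Strict desirability and strict monotonicity are not imposed.

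## 1 Introduction

Institutions that train a model together have to agree on who receives a model of which quality. Cooperative game theory describes this situation by a value function on coalitions and a mechanism that assigns rewards. Since models can be replicated, the value of a coalition does not have to be divided. It only bounds each individual reward. Sim and colleagues [13] formulated incentive and fairness axioms for this setting.

Filter, Möller and Özçep [7] added the axiom of balanced reciprocity: player $i$ gains as much from the presence of $j$ as $j$ gains from the presence of $i$. They showed that exactly one mechanism is reciprocal and gives the best-rewarded member of every coalition its full value. In their first example, they also observe that a player loses when another one joins. Reciprocity makes the effects of two players on each other equal, but it does not make them positive. A consortium may therefore have members with good reason to reject additional data.

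This paper asks *how much harm from newcomers mutual fairness forces, and how much efficiency must be given up to prevent it*. We call a mechanism $\alpha$-efficient if some member of each coalition receives at least $\alpha$ times the coalition's value. It has harm factor $\beta$ if no group of newcomers can divide a member's reward by more than $\beta$. It is local if the rewards in a coalition do not depend on the data of outsiders.

Our main result determines the trade-off for monotonic games with $n$ players. The constants in the third column depend only on $\varepsilon>0$.

| Games | Mechanisms | Least $\beta$ for $\alpha\le1-\varepsilon$ | Largest $\alpha$ for $\beta=1$ |
|---|---|---|---|
| sub-additive | all | $\Theta(1+(\alpha^2n)^{1/3})$ | $\Theta(n^{-1/2})$ |
| sub-additive | local | $\Theta(1+\sqrt{\alpha n})$ | $\Theta(1/n)$ |
| all monotonic | all, or local | $\Theta(1+n/\ln(1/\alpha))$ | $2^{-\Theta(n)}$ |

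At $\alpha=1$, the harm factor in sub-additive games is exactly $n-1$. Giving up any fixed fraction of the value thus lowers its order of growth from $n$ to $n^{1/3}$. Knowing the potential newcomers in advance is provably useful. Without this knowledge, a harmless mechanism is in the worst case only a constant factor more efficient than sharing nothing.

The lower bounds in the first two rows already hold when each player owns at most one data point. Our mechanisms fulfill reciprocity, feasibility and individual rationality exactly. They are not claimed to run in polynomial time, and we have not optimized constants. We prove the lower bounds in the main text, sketch the analysis of the main mechanism there, and complete it in the appendix.

## 2 Problem Formulation

Let $N$ be a set of $n\ge3$ players. A *game* assigns a value $v_C$ to each coalition $C\subseteq N$, with $v_\emptyset=0$. All games are *monotonic*: $v_C\le v_D$ for $C\subseteq D$. We write $v_i$ for $v_{\{i\}}$, and $\mu(C)=\max_{i\in C}v_i$ with $\mu(\emptyset)=0$. We abbreviate $C\setminus\{i\}$ and $C\cup\{i\}$ by $C-i$ and $C+i$. For a set function $Q$ and $i\in C$, let $\Delta_iQ(C)=Q(C)-Q(C-i)$.

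A game is *sub-additive* if $v_{C\cup D}\le v_C+v_D$ for all $C,D$. This includes submodular games, such as the information gain used in [13]. These in turn include *coverage games*, where $v_C$ counts the distinct data points held by members of $C$.

As in [7], a *mechanism* maps each game $v$ of a given class on $N$ to rewards $\mathcal M_i^C$ for all $C\subseteq N$ and $i\in N$. In general, it may inspect the whole game. This models a consortium whose potential members are known. We call a mechanism *local* if the rewards of the members of $C$ coincide in any two games that agree on all subsets of $C$. A local mechanism may use $n$, but it knows nothing about the data of outsiders.

## 3 Axioms for Incentivization, Fairness and Entry

We keep the numbering of [7]. The only changes are a parameter in R3 and the additional axiom F6.

### 3.1 Incentive Axioms

For all coalitions $C$ we require the following.

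- **R1 Non-negativity:** $\mathcal M_i^C\ge0$ for $i\in C$.
- **R2 Feasibility:** $\mathcal M_i^C\le v_C$ for $i\in C$.
- **R3($\alpha$) Approximate Weak Efficiency:** If $C\ne\emptyset$, then $\max_{i\in C}\mathcal M_i^C\ge\alpha v_C$.
- **R4 Individual Rationality:** $\mathcal M_i^C\ge v_i$ for all $i$.
- **R5 Non-participation:** $\mathcal M_i^C=v_i$ for $i\notin C$.

Here $0<\alpha\le1$. Given R2, the case $\alpha=1$ is the original axiom R3.

### 3.2 Fairness Axioms

A player $u$ is *useless* if $v_{C+u}=v_C$ for all $C$. Players $i,j$ are *symmetric* if $v_{C+i}=v_{C+j}$ for all $C\subseteq N\setminus\{i,j\}$.

- **F1 Uselessness:** A useless player always receives $0$, and her joining changes no other reward.
- **F2 Symmetry:** Symmetric members of a coalition receive equal rewards.
- **F5 Balanced Reciprocity:** $\mathcal M_i^C-\mathcal M_i^{C-j}=\mathcal M_j^C-\mathcal M_j^{C-i}$ for distinct $i,j\in C$.
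- **F6($\beta$) Bounded Harm:** $\mathcal M_i^C\le\beta\,\mathcal M_i^D$ whenever $i\in C\subseteq D$.

Here $\beta\ge1$. Axiom F6(1) is population monotonicity [14]. Together with F5, it says that every pair of players shares an equal and non-negative benefit.

A mechanism is *admissible* if it fulfills R1, R2, R4, R5, F1, F2 and F5. We do not impose or claim the strict axioms F3 and F4 of [7].

We will use the classical link between balanced contributions and potentials [5, 9, 12].

**Lemma 1.** *Rewards fulfill F5 if and only if there is a function $Q$ with $Q(\emptyset)=0$ and $\mathcal M_i^C=\Delta_iQ(C)$ for all $i\in C$.*

*Proof.* Given $Q$, both sides of F5 equal $Q(C)-Q(C-i)-Q(C-j)+Q(C-i-j)$. Conversely, let $Q$ be defined on the proper subsets of $C$. Then $Q(C-i)-Q(C-j)=\mathcal M_j^{C-i}-\mathcal M_i^{C-j}$. By F5, the sum $Q(C-i)+\mathcal M_i^C$ is therefore independent of $i\in C$, and we take it as $Q(C)$. ∎

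### 3.3 Limits of Any Solution

Before constructing mechanisms, we show what none of them can achieve.

**Theorem 2.** *Let a mechanism fulfill R1, R2, R3($\alpha$), F5 and F6($\beta$).*

*(a) If its domain contains all coverage games, then $n<125\beta^3/\alpha^2$.*

*(b) If it is moreover local, then $n<629\beta^2/\alpha$.*

*(c) If its domain contains all monotonic games, then $\alpha(1+1/\beta)^{\lfloor(n-1)/2\rfloor}\le1$.*

*Proof.* For (a) and (b), we consider coalitions in which every member holds exactly one data point. The *pattern* of such a coalition is the multiset of the numbers of holders of its points. A *single* is a member whose point no other member holds.

**Symmetrization.** Let $Q$ be the potential from Lemma 1. Repeatedly removing a best-rewarded member shows that a coalition of $r$ singles has $Q\ge\alpha r^2/2$. This inequality, R2 and F6 are linear in $Q$, so they survive averaging.

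- In (a), we will fix one game whose points all have equally many holders, and in which the remaining players hold nothing. We average $Q$ over the automorphisms of this game.
- In (b), we place a pattern with at most $n$ members on $N$ by a uniformly random injection, give the other players nothing, and take the expected potential. By locality, this is consistent with passing to sub-coalitions.

In both cases, we obtain a potential $q$ that depends only on the pattern.

For a pattern $A$ with $k$ points, put
$$\Phi_A(l)=q(A\text{ plus }l\text{ singles})-q(A),\qquad d_A(l)=\Phi_A(l)-\Phi_A(l-1).$$
The number $d_A(l)$ is the reward of a single, so R2 gives
$$d_A(l)\le k+l.\tag{1}$$

**The effect of copies.** Let $A'$ be $A$ plus a new point with $m$ holders, and let $1\le l'\le l$. Add these holders one by one to $A$ plus $l$ singles. On arrival, each belongs to a sub-coalition consisting of $A$, herself and $l'-1$ singles. She therefore receives at least $d_A(l')/\beta$. When the holders are added to $A$ alone, each receives at most $k+1$. Subtracting gives
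$$\Phi_{A'}(l)\ge\Phi_A(l)+m\big(d_A(l')/\beta-k-1\big).$$
Since $2^k\ge k+1$, it follows that
$$d_A(l')\ge2^{k+1}\beta\quad\Longrightarrow\quad\Phi_{A'}(l)\ge\Phi_A(l)+\frac{m\,d_A(l')}{2\beta}.\tag{2}$$

**(a)** Suppose $n\ge125\beta^3/\alpha^2$. Let $r=\lceil4\beta/\alpha\rceil$ and $m=\lceil2\beta r\rceil$. Take $2r$ points with $m$ holders each. This needs $2rm\le5\beta r^2\le n$ players. Let $A_k$ consist of all holders of $k$ points.

We claim that $\Phi_{A_k}(r)\ge2^{k+1}\beta r$ for $0\le k\le r$. For $k=0$, this follows from $\alpha r^2/2\ge2\beta r$. If it holds for $k$, then some $l'\le r$ has
$$d_{A_k}(l')\ge\Phi_{A_k}(r)/r\ge2^{k+1}\beta.$$
For $k<r$, (2) gives $\Phi_{A_{k+1}}(r)\ge2\Phi_{A_k}(r)$, which proves the claim. For $k=r$, we get $d_{A_r}(l')\ge2^{r+1}>2r$, contradicting (1).

**(b)** Suppose $n\ge629\beta^2/\alpha$, and let $r=\lceil16\beta/\alpha\rceil$. We now choose the numbers of copies adaptively. Starting from $A_0=\emptyset$ and $r_0=2r$, we construct patterns $A_k$ with $k$ points and reals $r_k\in(0,2r]$ such that
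$$\Psi_k:=\max_{l\in\mathbb Z,\ 0\le l\le r_k}\Phi_{A_k}(l)\,(r_k-l)\ \ge\ 2^k\alpha r^3/2.$$
For $k=0$, take $l=r$.

Given $A_k$, let $l$ be a maximizer and $\rho_k=r_k-l$. Then $l\ge1$ and $0<\rho_k\le2r-1$. Comparing $l$ with $l-1$ gives
$$d_{A_k}(l)\ge\frac{\Phi_{A_k}(l)}{\rho_k+1}\ge\frac{\Psi_k}{4r^2}\ge2^{k+1}\beta.\tag{3}$$
Form $A_{k+1}$ by adding a point with $\lceil6\beta(\rho_k+1)\rceil$ holders, and put $r_{k+1}=r_k-\rho_k/2$. By (2) and (3), $\Phi_{A_{k+1}}(l)\ge4\Phi_{A_k}(l)$. Hence $\Psi_{k+1}\ge2\Psi_k$.

The $\rho_k$ sum to at most $4r$. The first $r$ steps thus need at most $7\beta(4r+r)+2r\le37\beta r\le n$ players. At $k=r$, (3) gives a reward of at least $2^{r+1}>3r$, contradicting (1).

**(c)** Take a player $z$ and $p=\lfloor(n-1)/2\rfloor$ disjoint pairs of other players. Let $v_C=1$ if $C$ contains $z$ and meets every pair, and $v_C=0$ otherwise. By R1 and R2, $Q$ vanishes on coalitions of value $0$. Hence $Q\ge\alpha$ on the minimal coalitions of value $1$.

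If $v_C=1$ and $C$ contains a whole pair $\{i,j\}$, then $Q(C-i-j)=0$. Therefore
$$Q(C)=Q(C-i)+\mathcal M_i^C\ge Q(C-i)+\mathcal M_i^{C-j}/\beta=Q(C-i)+Q(C-j)/\beta.$$
By induction, the union $U$ of $\{z\}$ and all pairs has $Q(U)\ge\alpha(1+1/\beta)^p$. But $Q(U)=\mathcal M_z^U\le1$. ∎

## 4 A Solution Function for Bounded Harm

We now match the three bounds. The cases are (a) sub-additive games, (b) sub-additive games with a local mechanism, and (c) all monotonic games.

The lower bounds arise from data that is held many times. In case (a), we can identify such data in advance. For $s\in\{2^k:k\in\mathbb Z\}$, let $N_s=\{i:s/2<v_i\le s\}$ and $n_s=|N_s|$. We consider only those $s$ with $n_s>0$.

**Lemma 3.** *Let $v$ be sub-additive and $\lambda>0$. There are sets $H_s\subseteq N_s$, each closed under symmetry of players, such that, with $L=N\setminus\bigcup_sH_s$,*
$$h_s(C):=\frac{\lambda s\,|C\cap H_s|}{n_s}\le v_C\quad\text{for all }C,\qquad v_S\le16\lambda\,\mu(S)\quad\text{for all }S\subseteq L.$$

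*Proof.* Choose an inclusion-maximal $X\subseteq N_s$ with $v_X\le2\lambda s|X|/n_s$. By maximality and sub-additivity, every $S\subseteq N_s\setminus X$ has $v_S\ge2\lambda s|S|/n_s$.

Symmetry partitions $N_s$ into classes, and permutations within classes preserve $v$. Let $H_s$ be the union of those classes that have fewer than half of their members in $X$.

Every $S\subseteq H_s$ has a subset of at least half its size that can be permuted into $N_s\setminus X$. This proves the first inequality.

The set $N_s\setminus H_s$ is a union of two sets that can each be permuted into $X$. Its value is therefore at most $4\lambda s$. A set $S\subseteq L$ meets only sets $N_s$ with $s<2\mu(S)$, and players with $v_i=0$ add no value. Summing the geometric series proves the second inequality. ∎

Our mechanism adds two terms to the standalone values. The first provides efficiency. The second is a reserve that newcomers cannot take away.

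**Algorithm 1.** The input is a game $v$, a number $\varepsilon\in(0,1)$ and a target $\alpha\le1-\varepsilon$.

1. Put $\delta=\varepsilon/8$ and $\kappa=(1-4\delta)/\alpha$. In cases (a), (b) and (c), respectively, let
$$b=\max\{1,(n/\kappa^2)^{1/3}\},\qquad b=\max\{1,(n/\kappa)^{1/2}\},\qquad b=1+n/\ln\kappa.$$
Put $\lambda=\kappa b$ and $T=16\lambda/\delta$.

2. In case (a), take $H_s$, $h_s$ and $L$ from Lemma 3. Otherwise let $L=\emptyset$.

3. With $\min\emptyset=\infty$, define the auxiliary game
$$w(C)=(1-\delta)\max_{S\subseteq C}\min\Big\{v_S,\ \frac{(1-2\delta)v_S-\mu(S)}{\delta},\ T\min_{j\in S\cap L}v_j\Big\}.$$
Call $i\in C$ *idle in $C$* if $w(S)=w(S-i)$ for all $S\subseteq C$.

4. Let $c_i(S)=\max\{\delta w(S),\,w(S)-v_i\}$. In an ordering of $C$, player $i$ *costs* $c_i(S)$, where $S$ is the prefix ending with $i$. Let $E(C)$ be the least total cost of an ordering of $C$.

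5. For $t>0$ and $\sigma\ge0$, let
$$\tau_t(C)=\min\{|R|:R\subseteq C,\ w(C\setminus R)<t\},\qquad g_\sigma(C)=\max_{t>0}\sqrt{t\,\min\{t,\sigma\tau_t(C)\}}.$$

6. Define the reserve $B$ as follows.
   - Case (a): $B(C)=\sum_s|C\cap H_s|\,(F_s(C)-2s)$, where $F_s=\max\{g_s/\lambda,\ h_s,\ 2s\}$.
   - Case (b): $B(C)=\sum_{j\in C}(f_j(C)-2v_j)$, where $f_j=\max\{g_{v_j}/\lambda,\ 2v_j\}$.
   - Case (c): $B(C)=(1+1/b)^{\nu(C)-n}\,w(C)$, where $\nu(C)$ counts the members that are not idle in $C$.

7. Give $v_i$ to each $i\notin C$. To each $i\in C$, give
$$\mathcal M_i^C=v_i+\frac1\kappa\,\Delta_iE(C)+\frac\delta3\,\Delta_iB(C).$$

**Theorem 4.** *On its class of games, each case of Algorithm 1 is admissible and fulfills R3($\alpha$) and F6($\beta$) with $\beta=30b/\delta^3$. In cases (b) and (c), it is local.*

**Sketch of proof.** The full proof is in Appendix A. Rewards are differences of a potential, which gives F5. The game $w$ ignores any player who alone holds almost the whole value. This makes R2 and R4 compatible. The last player of an optimal ordering receives at least $w(C)/\kappa$, which yields R3($\alpha$).

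The main work is F6 in the sub-additive cases. The term $\Delta_iE$ can drop when others join. An exchange argument bounds it by $O(g_{v_i}+v_i)$, and $g_{v_i}$ can only grow. The reserve secures a $1/\lambda$ share of $g_{v_i}$ for every player outside $L$.

By reciprocity, this promise also raises the rewards of those who contribute to $g_{v_i}$. The increase is $O(n/\lambda^3)$ times their own value of $g$ in case (a), and $O(n/\lambda^2)$ times it in case (b). This explains the two exponents. Players in $L$ need no reserve, because their rewards stay within a factor $O(b)$ of their standalone values. **End of sketch of proof.**

Together, the two theorems determine the trade-off.

**Corollary 5.** *Fix $\varepsilon\in(0,1)$ and let $0<\alpha\le1-\varepsilon$. Up to factors depending only on $\varepsilon$, the least harm factor of an admissible mechanism fulfilling R3($\alpha$) is*

*(a) $1+(\alpha^2n)^{1/3}$ on sub-additive games;*

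*(b) $1+\sqrt{\alpha n}$ on sub-additive games, for local mechanisms;*

*(c) $1+n/\ln(1/\alpha)$ on monotonic games, with or without locality.*

*Statements (a) and (b) also hold on submodular games and on coverage games.*

*Proof.* The lower bounds follow from Theorem 2, using $\beta\ge1$ and $\ln(1+1/\beta)\ge1/(2\beta)$. The upper bounds follow from Theorem 4. Indeed, $\kappa\ge1/(2\alpha)$, and $(1-\varepsilon/2)^2\ge\alpha$ gives $\ln\kappa\ge\frac12\ln(1/\alpha)$. ∎

Corollary 5 leaves a constant amount of harm. Simpler mechanisms remove it altogether.

**Theorem 6.** *In the settings (a), (b) and (c), the largest efficiency of an admissible mechanism fulfilling F6(1) is $\Theta(n^{-1/2})$, $\Theta(1/n)$ and $2^{-\Theta(n)}$, respectively.*

*Proof.* The upper bounds on $\alpha$ are Theorem 2 with $\beta=1$. In the following constructions, outsiders receive $v_i$.

(a) Apply Lemma 3 with $\lambda=\sqrt{n/8}$. Give $v_i$ to members in $L$, and $v_i+\max\{0,h_s(C)-s\}$ to members in $H_s$. The bonus is common to $H_s$ and non-decreasing in $|C\cap H_s|$, so F5 and F6(1) hold. Feasibility follows from $v_i\le s$ and $h_s(C)\le v_C$. The other admissibility axioms are immediate.

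Let $x$ be the largest reward in $C$. If $C$ meets $H_s$, then $x\ge s/2$ and $x\ge h_s(C)-s/2$, so $h_s(C)\le2x$. Hence
$$v_C\le v_{C\cap L}+\sum_ss\,|C\cap H_s|\le16\lambda x+\frac{2nx}{\lambda}\le12\sqrt n\,x.$$

(b) The rewards $\mathcal M_i^C=v_i$ are local, admissible and $1/n$-efficient.

(c) Use Algorithm 1 with $\delta=1/8$ and $b=1$, and omit the term $E$. The arguments of Appendix A for admissibility and locality apply unchanged. If neither $i$ nor $j$ is idle in $C$, then $B(C-i)$ and $B(C-j)$ are at most $B(C)/2$. Thus
$$B(C)-B(C-i)-B(C-j)+B(C-i-j)\ge0.$$
If one of them is idle, this expression is $0$. This proves F6(1). When $w(C)>0$, some member is not idle and receives at least $2^{-n}w(C)/48$. By Lemma 8(v), we obtain $\alpha=2^{-n}/96$. ∎

## 5 Exact Efficiency Forces Linear Harm

We now compare these results with the mechanism of [7], which is the case $\alpha=1$.

**Theorem 7.** *On sub-additive games, the least harm factor of the mechanism determined by R2, R3(1), R5 and F5 is exactly $n-1$. On all monotonic games, it has no finite harm factor.*

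*Proof.* By Lemma 1, its potential satisfies $Q(C)=v_C+\min_{i\in C}Q(C-i)$. So $Q(C)$ is the least sum of the values of all prefixes of an ordering of $C$.

Deleting $i$ from an optimal ordering of $C$ shows that $\mathcal M_i^C\ge v_i$. In a sub-additive game, putting $i$ in front of an optimal ordering of $C-i$ shows that $\mathcal M_i^C\le|C|v_i$. Since $|C|\le n-1$ for $C\subsetneq D$, the harm factor is at most $n-1$. Example 1 attains this bound. The last claim is Theorem 2(c) with $\alpha=1$. ∎

**Example 1.** Let players $1,\dots,n-1$ hold one distinct point each, and let player $n$ hold a copy of the point of player $1$. Then:

| $C$ | $N-1-n$ | $N-1$ | $N-n$ | $N$ |
|---|---|---|---|---|
| $Q(C)$ | $\binom{n-1}2$ | $\binom n2$ | $\binom n2$ | $\binom n2+1$ |

Player $1$ receives $n-1$ before player $n$ arrives, and $1$ afterwards. This is perfectly reciprocal, since each of the two costs the other $n-2$.

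## 6 Related Work

The framework is due to Sim and colleagues [13] and Filter and colleagues [7]. Sim and colleagues study stability against the departure of a sub-coalition, whereas F6 protects each individual against arrivals. A later paper by Filter and colleagues [8] proposes a ratio-based reward, but it does not treat reciprocity or entry. To our knowledge, the trade-off studied here has not been considered before.

Balanced reciprocity has the form of Myerson's balanced contributions [12]. Lemma 1 goes back to this work, to Hart and Mas-Colell [9], and to Calvo and Santos [5]. The recursion behind $E$ is an instance of the egalitarian solution of Kalai and Samet [11]. The ordering problem in Theorem 7 is known as minimum linear ordering; see [1] and the references there. That literature approximates the optimal value, whereas we control how its differences change across coalitions.

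Population monotonic allocation schemes were introduced by Sprumont [14] and were recently applied to risk-sharing pools [3]. Measuring the worst ratio between a player's final and initial payoff is the idea of the guarantee structures of Thomson and Lensberg [15] in bargaining. Immorlica, Mahdian and Mirrokni [10] bound the budget balance of cross-monotonic cost sharing, and our averaging step follows theirs. In these models a total is divided. With replicable rewards, giving everyone $v_C$ would be efficient and harmless, so our bounds measure the cost of fairness.

Three further ideas have precedents. Lemma 3 uses bucketing and peeling as in sketches of valuation functions [2]. The doubling in Theorem 2(c) is related to bounds on the range of polymatroid functions [4]. The choice of $l$ in Theorem 2(b) is a discrete form of the point-picking argument of geometric analysis.

Finally, reciprocity in data exchange economies [6] balances what an agent receives against her total contribution. This differs from the pairwise axiom F5.

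## 7 Conclusion

Under balanced reciprocity, protection against newcomers has a price in efficiency. We determined the least harm factor up to constants in three settings, for every efficiency bounded away from $1$. In sub-additive games, any fixed efficiency loss reduces the harm from $n-1$ to order $n^{1/3}$ if the potential members are known, and to order $\sqrt n$ otherwise. In general monotonic games, linear harm remains at every fixed efficiency.

Several questions are left open. We have not determined the transition as $\alpha\to1$, nor the base of the exponential in Theorem 6(c). It would also be useful to know whether the same trade-offs can be reached in polynomial time, or together with the strict axioms F3 and F4.

## Appendix A: Proof of Theorem 4

Throughout, $\delta\le1/8$, $b\ge1$ and $\lambda\ge\kappa\ge1$. We say that $i\in C$ *dominates* $C$ if $v_i\ge(1-2\delta)v_C$.

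### A.1 The Auxiliary Game

**Lemma 8.**

*(i) The game $w$ is monotonic, and $0\le w(C)\le(1-\delta)v_C$.*

*(ii) A member who is useless or dominates $C$ is idle in $C$.*

*(iii) If $j\in L$ and $w(S)>Tv_j$, then $w(S-j)=w(S)$.*

*(iv) If $v$ is sub-additive, then $\Delta_jw(S)\le v_j/\delta$ for $j\in S$.*

*(v) $\max\{\mu(C),w(C)\}\ge(1-4\delta)v_C$.*

*Proof.* Consider the three terms of the minimum in step 3. Part (i) is immediate, since the empty set contributes $0$.

For (ii), removing a useless player lowers none of the terms. If $i$ dominates $C$, the second term is non-positive for every subset of $C$ that contains $i$.

For (iii), the third term shows that a maximizing subset cannot contain $j$.

For (iv), removing $j$ from a subset lowers each term by at most $v_j/\delta$.

For (v), let $V=v_C$ and suppose $\mu(C)<(1-4\delta)V$. Put $Z=\{j\in C\cap L:Tv_j<V\}$ and $S=C\setminus Z$. In case (a), Lemma 3 gives $v_Z\le16\lambda V/T=\delta V$. In the other cases, $Z$ is empty. Hence $v_S\ge(1-\delta)V$. The second term for $S$ is at least
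$$\big((1-2\delta)(1-\delta)-(1-4\delta)\big)V/\delta\ge V,$$
and the third is at least $V$. So $w(C)\ge(1-\delta)^2V$. ∎

As a function of $t$, $\tau_t(C)$ is a left-continuous step function that vanishes exactly for $t>w(C)$. Thus the maximum in step 5 is attained, and $g_\sigma(C)\le w(C)$. For $\sigma>0$, we have $g_\sigma(C)>0$ whenever $w(C)>0$. Both $\tau_t$ and $g_\sigma$ are monotonic in $C$ and unchanged by removing an idle member. Also, $g_\sigma$ is non-decreasing in $\sigma$.

For $i\in C$, let $Y_i(C)$ be the minimum of $v_C$, of $2g_{v_i}(C)/\delta$ and, if $i\in L$, of $Tv_i$.

**Lemma 9.** *If $v$ is sub-additive and $\sigma>0$, then $g_\sigma(C)\,\Delta_ig_\sigma(C)\le\sigma Y_i(C)$.*

*Proof.* Assume $g_\sigma(C)>0$. Let $t$ attain the maximum defining it, and put $\tau=\tau_t(C)$. Then $\tau\ge1$ and $t\le v_C$. The left side is at most
$$G:=g_\sigma(C)^2-g_\sigma(C-i)^2.$$
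Since $\tau_t(C-i)\ge\tau-1$, we have $G\le\sigma t\le\sigma v_C$.

Put $h=v_i/\delta$. If $t>h$, Lemma 8(iv) gives $\tau_{t-h}(C-i)\ge\tau$. Hence $g_\sigma(C-i)^2\ge(1-h/t)^2g_\sigma(C)^2$, and
$$G\le(2h/t)\,g_\sigma(C)^2\le2h\sigma\tau.$$
If $t\le h$, the bound $G\le2h\sigma\tau$ follows from $G\le\sigma t$. Altogether,
$$G\le(2\sigma/\delta)\min\{t,v_i\tau\}\le(2\sigma/\delta)\,g_{v_i}(C).$$

Finally, let $i\in L$. If $t\le Tv_i$, then $G\le\sigma Tv_i$. Otherwise, Lemma 8(iii) gives $\tau_t(C-i)=\tau$, so $G=0$. ∎

### A.2 The Efficiency Term

**Lemma 10.** *Let $j\in C$.*

*(i) $0\le\Delta_jE(C)\le c_j(C)$, with equality on the right for some member of $C$.*

*(ii) If $j$ is idle in $C$, then $\Delta_jE(C)=0$.*

*(iii) If $j\in L$, then $\Delta_jE(C)\le Tv_j$.*

*(iv) If $v$ is sub-additive, then $\Delta_jE(C)\le9g_{v_j}(C)/\delta^2+v_j/\delta$.*

*Proof.* Each cost $c_i(S)$ lies between $\delta w(S)$ and $w(S)$. It is a non-decreasing, 1-Lipschitz function of $w(S)$.

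(i) Deleting $j$ from an ordering raises no cost, and appending $j$ costs $c_j(C)$. Equality holds for the last player of an optimal ordering.

For the remaining parts, fix an optimal ordering of $C-j$. We insert $j$ into it.

(ii) Put $j$ first. She costs $0$ and changes no other cost.

(iii) Put $j$ after the last prefix $S$, possibly empty, with $w(S)\le Tv_j$. By Lemma 8(iii), we have $w(S+j)\le Tv_j$, and no later cost changes.

(iv) If $v_j=0$ or $w(C)=0$, then $j$ is idle. Otherwise $g:=g_{v_j}(C)>0$. By the definition of $g$,
$$\tau_t(C)\le\frac{g^2}{v_jt}\qquad\text{for all }t>g.\tag{4}$$
Put $y_0=4g/\delta$. For an integer $d\ge0$, let $y=2^dy_0$ and $t=\delta y/2=2^{d+1}g$. Mark the players whose prefix has $w$-value in $[y,2y)$.

If any player is marked, let $S$ be the prefix of the last one. Choose $R\subseteq S$ with $w(S\setminus R)<t$ and $|R|\le\tau_t(C)$. Move $R$ directly behind $S\setminus R$, keeping all other relative positions. This has three effects:

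- The cost of each member of $R$ rises by at most $2y$.
- No other cost rises.
- The cost of each marked player outside $R$ falls from at least $\delta y$ to below $\delta y/2$.

Since the ordering was optimal, at most $4|R|/\delta$ marked players lie outside $R$. By (4), the number of marked players is at most
$$\frac{5|R|}{\delta}\le\frac{5g}{2^{d+1}\delta v_j}.$$
Summing over $d$, at most $5g/(\delta v_j)$ players have a prefix with $w\ge y_0$.

Insert $j$ just before the first of these players, or last if there is none. By Lemma 8(iv), she costs at most $y_0+v_j/\delta$, and each later cost rises by at most $v_j/\delta$. The total increase is at most $4g/\delta+v_j/\delta+5g/\delta^2$. ∎

### A.3 The Reserve

In case (a), write $f_i=F_s$ for $i\in H_s$. In cases (a) and (b), every $i\notin L$ then has a monotonic function $f_i$ with
$$f_i\ge\max\{v_i,\ g_{v_i}/\lambda\}.\tag{5}$$

**Lemma 11.** *Let $i\in C$. In all cases, $0\le\Delta_iB(C)\le3v_C$, and $\Delta_iB(C)=0$ if $i$ is useless or dominates $C$. In cases (a) and (b), moreover,*
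$$f_i(C)-4v_i\le\Delta_iB(C)\le2f_i(C)+Y_i(C)/\kappa\quad\text{for }i\notin L,\tag{6}$$
$$\Delta_iB(C)\le Tv_i/\kappa\quad\text{for }i\in L.\tag{7}$$

*Proof.* **Case (a).** We have
$$\Delta_iB(C)=e_i+\sum_\sigma|(C-i)\cap H_\sigma|\;\Delta_iF_\sigma(C),$$
where $e_i=F_s(C)-2s$ if $i\in H_s$, and $e_i=0$ if $i\in L$. All terms are non-negative. We bound the summand for $\sigma$ according to which expression attains the maximum $F_\sigma(C)$.

- If it is $2\sigma$, the summand is $0$.
- If it is $h_\sigma(C)$, then $\Delta_iF_\sigma\le\Delta_ih_\sigma$. The summand is $0$ unless $i\in H_\sigma$, and then it is at most $h_\sigma(C)$.
- If it is $g_\sigma(C)/\lambda$, then $h_\sigma(C)\le g_\sigma(C)/\lambda$ gives $|C\cap H_\sigma|\le n_\sigma g_\sigma(C)/(\lambda^2\sigma)$. Also $\Delta_iF_\sigma\le\Delta_ig_\sigma/\lambda$. By Lemma 9, the summand is at most $n_\sigma Y_i(C)/\lambda^3$.

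Since $\lambda^3\ge n\kappa$, the summands of the third kind total at most $Y_i(C)/\kappa$. For $i\in L$, this gives (7) and the bound $3v_C$. For $i\in H_s$, it gives
$$F_s(C)-2s\le\Delta_iB(C)\le(F_s(C)-2s)+h_s(C)+Y_i(C)/\kappa.$$
This implies (6), because $s<2v_i$. Each of the three terms on the right is at most $v_C$.

A useless player lies in $L$ and has $v_i=0$, so (7) applies. If $i$ dominates $C$, she is idle, so the summands of the third kind vanish. If in addition $i\in H_s$, then $v_C\le2v_i\le2s$. Hence $F_s(C)=2s$, and the remaining terms vanish too.

**Case (b).** We have
$$\Delta_iB(C)=f_i(C)-2v_i+\sum_{j\in C-i}\Delta_if_j(C).$$
A summand can be positive only if $v_j>0$ and $g_{v_j}(C)>\lambda v_j$. By Lemma 9, it is then at most
$$\frac{\Delta_ig_{v_j}(C)}{\lambda}\le\frac{g_{v_j}(C)\,\Delta_ig_{v_j}(C)}{\lambda^2v_j}\le\frac{Y_i(C)}{\lambda^2}.$$
Since $\lambda^2\ge n\kappa$, the sum is at most $Y_i(C)/\kappa$. Together with $0\le f_i(C)-2v_i\le v_C$, this proves all the bounds. If $i$ is useless or dominates $C$, then she is idle and $f_i(C)=2v_i$. So $\Delta_iB(C)=0$.

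**Case (c).** A player who is not idle in $C$ is not idle in any larger coalition. So $\nu$ and $B$ are monotonic. Since $(1+1/b)^n\le e^{n/b}\le\kappa$, we have
$$w(C)/\kappa\le B(C)\le w(C).\tag{8}$$
Removing an idle member changes neither $w$ nor the idleness of the others, so it does not change $B$. If $i$ is not idle in $C$, then $\nu(C-i)\le\nu(C)-1$, and hence
$$B(C)/(b+1)\le\Delta_iB(C)\le B(C).\tag{9}$$
The claims now follow from Lemma 8(i) and (ii). ∎

### A.4 Proof of R1, R4, R5, F1, F2, F5 and Locality

Axiom R5 holds by definition. Axioms R1 and R4 hold because $\Delta_iE$ and $\Delta_iB$ are non-negative.

The rewards of members are the differences of
$$Q(C)=\sum_{i\in C}v_i+E(C)/\kappa+\delta B(C)/3,$$
so Lemma 1 gives F5. By Lemmas 8(ii), 10(ii) and 11, a useless player never changes $Q$. This gives F1.

Exchanging two symmetric players preserves $v$, $L$ and every $H_s$, and therefore $Q$. If both players $i,j$ lie in $C$, then $Q(C-i)=Q(C-j)$, which gives F2.

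In cases (b) and (c), $Q(C)$ depends only on $n$, $\alpha$, $\varepsilon$ and the values of subsets of $C$. These mechanisms are thus local.

### A.5 Proof of R2 and R3($\alpha$)

If $i$ dominates $C$, then $\mathcal M_i^C=v_i\le v_C$. Otherwise $v_i<(1-2\delta)v_C$, and
$$v_i+c_i(C)=\max\{v_i+\delta w(C),\ w(C)\}\le(1-\delta)v_C.$$
The reserve adds at most $\delta v_C$. This proves R2.

By Lemma 10(i), some member $i$ receives at least $v_i+c_i(C)/\kappa\ge w(C)/\kappa$. By R4, some member receives at least $\mu(C)$. Lemma 8(v) now shows that the largest reward is at least $(1-4\delta)v_C/\kappa=\alpha v_C$.

### A.6 Proof of F6($\beta$)

Consider cases (a) and (b). For $i\in L$, Lemma 10(iii) and (7) give
$$v_i\le\mathcal M_i^C\le(1+2T/\kappa)\,v_i=(1+32b/\delta)\,v_i$$
in every coalition containing $i$. The factor is at most $30b/\delta^3$.

For $i\notin L$, (6) gives
$$\mathcal M_i^C\ge v_i+\frac\delta3\big(f_i(C)-4v_i\big)\ge\frac\delta3f_i(C).$$
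By (5), we have $v_i\le f_i$ and $g_{v_i}/\kappa\le bf_i$. Lemma 10(iv) and (6) therefore give
$$\mathcal M_i^C\le\Big(1+\frac{9b}{\delta^2}+\frac1\delta+\frac{2\delta}3+\frac{2b}3\Big)f_i(C)\le\frac{10b}{\delta^2}f_i(C).$$
Since $f_i$ is monotonic, $\mathcal M_i^C\le(30b/\delta^3)\,\mathcal M_i^D$ whenever $i\in C\subseteq D$.

Finally, consider case (c), and let $i\in C\subseteq D$. If $i$ is idle in $C$, then $\mathcal M_i^C=v_i\le\mathcal M_i^D$. Otherwise $i$ is not idle in $D$ either. Lemma 10(i), (8) and (9) give
$$\mathcal M_i^C\le v_i+2B(C),\qquad\mathcal M_i^D\ge v_i+\frac{\delta\,B(D)}{3(b+1)}.$$
Since $B$ is monotonic, the harm factor is at most $6(b+1)/\delta\le30b/\delta^3$. ∎

## References

1. E. Abboud and R. Schwartz. Tight algorithm and hardness for submodular linear ordering. arXiv:2606.20202, 2026.
2. A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.
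3. C. Blier-Wong and J.-G. Lauzier. Designing entry-monotone risk-sharing pools. arXiv:2606.00972, 2026.
4. E. Boros, K. Elbassioni, V. Gurvich, and L. Khachiyan. An inequality for polymatroid functions and its applications. *Discrete Applied Mathematics*, 131, 2003.
5. E. Calvo and J. C. Santos. Potentials in cooperative TU-games. *Mathematical Social Sciences*, 34, 1997.
6. H. Akrami and B. Ray Chaudhury. The complexity of fair and stable data exchange. arXiv:2611.27438, 2026.
7. B. Filter, R. Möller, and Ö. L. Özçep. A mechanism for mutual fairness in cooperative games with replicable resources. In *ECAI*, 2025. Extended version: arXiv:2508.13960.
8. B. Filter, R. Möller, and Ö. L. Özçep. A ratio-based Shapley value for collaborative machine learning. arXiv:2510.13261, 2025.
9. S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57, 1989.
10. N. Immorlica, M. Mahdian, and V. S. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4, 2008.
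11. E. Kalai and D. Samet. Monotonic solutions to general cooperative games. *Econometrica*, 53, 1985.
12. R. B. Myerson. Conference structures and fair allocation rules. *International Journal of Game Theory*, 9, 1980.
13. R. H. L. Sim, Y. Zhang, M. C. Chan, and B. K. H. Low. Collaborative machine learning with incentive-aware model rewards. In *ICML*, 2020.
14. Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2, 1990.
15. W. Thomson and T. Lensberg. Guarantee structures for problems of fair division. *Mathematical Social Sciences*, 4, 1983.
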